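# The price of forbidding reassignment in incremental facility location

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the rule of the incremental facility location problem that a served customer keeps its facility. Given a plan that opens facilities and adds customers one at a time but may reassign them, we ask by what factor its cost must grow, simultaneously at all stages, if reassignment is forbidden. Without capacities, the worst-case factor is exactly 2, and exactly $e/(e-1)$ for randomized plans. With hard capacities, unit demands and metric service costs, the factor for randomized plans is exactly $\gamma=3.5911\ldots$, the root of $\gamma\ln\gamma=\gamma+1$. In this model $\gamma$ is also the optimal randomized competitive ratio against the cheapest way of serving any $\ell$ customers, even for bipartite matching without opening costs. For deterministic plans with capacities we prove the factor $3+2\sqrt2$, which is optimal if the order of the customers must be kept. If the order is free, the deterministic factor lies between $\gamma$ and $3+2\sqrt2$. Without opening costs, a deterministic plan attains $\gamma+\varepsilon$ if it may lag behind by a number of customers logarithmic in the spread of the optimal costs.

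**Keywords:** incremental algorithm, facility location problem, hard capacities, reassignment, metric matching, competitive ratio

## 1 Introduction

An instance of the facility location problem consists of facilities with opening costs and customers who pay the distance to the facility serving them. In the robust version [2], only $\ell$ customers have to be served, and we may choose which. Arulselvan, Maurer and Skutella [1] introduced an incremental version, in which a single plan must be good for every $\ell$. Such a plan obeys three rules: open facilities stay open, served customers stay served, and no customer changes its facility.

In this work, we ask what the third rule costs. We call a plan *flexible* if it obeys the first two rules, and *rigid* if it obeys all three. The *price of forbidding reassignment* is the smallest factor within which a rigid plan can always match a given flexible plan at every stage.

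### Motivation

The first two rules say that the network grows. The third is a policy, and a planner may want to know its cost before adopting it. The bounds of [1] do not isolate this cost. Their lower bound comes from opening costs alone and is unaffected if customers may move.

The question matters most when facilities have capacities, as access nodes with a fixed number of ports do. Without capacities, a poor assignment hurts one customer. With capacities, it also blocks a port that a later customer may need. Indeed, the greedy rule of always making the cheapest available assignment can lose a polynomial factor in metric matching [16].

### Previous work

For the uncapacitated problem, Arulselvan et al. [1] construct a 4-competitive rigid plan, and an 8-competitive one in polynomial time. They also give instances with a numerically computed lower bound of about 2.99. Their method is doubling, as developed by Chrobak et al. [3] and Lin et al. [13]. Reassignment has been studied in online facility location [8], where the arrivals are neither chosen nor known in advance. We know of no earlier comparison of flexible and rigid plans, and of no treatment of the model of [1] with capacities. The capacitated robust problem for a single $\ell$ has a $(60/11+\varepsilon)$-approximation due to Dabas [5].

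We use several ideas from elsewhere. Our uncapacitated result is a reduction to ski rental [11], similar in spirit to the decomposition of multislope ski rental in [14]. Keeping an auxiliary matching and joining the two ends of an augmenting path is the idea of the online matching algorithm of [10, 12]. The star in Section 5 adapts the lower bound example of those papers.

The constant $\gamma$ arises from the same geometric sum in the work of Goemans and Kleinberg on minimum latency [6]. For divisible demand without opening costs, our question is akin to the strong fundamental lemma of interpolation theory, which Cwikel, Jawerth and Milman [4] proved with the constant $3+2\sqrt2$. Lemma 5.2 is a duality argument of the kind used for randomized bidding in [3]. Merging matchings by cutting alternating cycles, as in Section 6, follows Grandoni et al. [7].

### Contribution

Let $\gamma=3.5911\ldots$ be the root of $\gamma\ln\gamma=\gamma+1$. For unit demands and metric service costs, we obtain the following prices. *Preset order* means that the rigid plan must add the customers in the same order as the flexible plan.

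| Model | Deterministic | Randomized |
|---|---|---|
| No capacities, preset or free order | $2$ | $e/(e-1)$ |
| Capacities, preset order | $3+2\sqrt2$ | $\gamma$ |
| Capacities, free order | between $\gamma$ and $3+2\sqrt2$ | $\gamma$ |

The capacitated upper bounds also hold against the optima of the robust problems. Hence $\gamma$ is the optimal randomized competitive ratio for the model of [1] with capacities.

The main step is the lower bound $\gamma$ for free order. The planner knows the instance and chooses whom to serve, so an adversary cannot steer the plan through arrivals. We use the boundary of a high-dimensional box to force the *average* assignment to change direction repeatedly.

We do not determine the deterministic price with capacities and free order. Without opening costs, we show that it becomes $\gamma$ if a logarithmic lag is allowed.

### Organization

Section 2 fixes the notation. Section 3 describes two algorithms, and Section 4 analyzes them. The lower bounds are in Section 5 and the derandomization is in Section 6. Section 7 lists open questions.

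## 2 Problem definition

Let $F$ be a set of facilities and $R$ a set of customers with unit demand. They lie in a metric space with distance $d$, and several may share a location. Facility $i$ has an opening cost $f_i\ge0$ and a capacity $u_i\in\mathbb N\cup\{\infty\}$. The instance is *uncapacitated* if all capacities are infinite. Put $n=\min\{|R|,\sum_i u_i\}$.

An *$\ell$-solution* opens some facilities and assigns $\ell$ customers to them, at most $u_i$ to facility $i$. Its cost is the sum of its opening costs and assignment distances. The minimum cost of an $\ell$-solution is $OPT_\ell$, which is nondecreasing in $\ell$.

A *flexible sequence* consists of an $\ell$-solution for each $\ell=1,\dots,n$, such that the sets of open facilities are nested and the sets of served customers are nested. It is *rigid* if each assignment also extends the previous one. We write $c_\ell$ for the cost of the $\ell$-th solution of a rigid sequence, so $c_1\le\dots\le c_n$. A *randomized* rigid sequence is a probability distribution over rigid sequences, and its $\ell$-th cost is $\mathbb E[c_\ell]$.

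The *price of forbidding reassignment* is the infimum of all $\beta$ with the following property: for every instance and every flexible sequence with costs $B_1,\dots,B_n$, some rigid sequence has $\ell$-th cost at most $\beta B_\ell$ for all $\ell$. A rigid sequence is *$\beta$-competitive* if its $\ell$-th cost is at most $\beta\,OPT_\ell$ for all $\ell$.

Without opening costs, the successive shortest path algorithm produces optimal $\ell$-solutions with nested customer sets. In that case some flexible sequence has $B_\ell=OPT_\ell$ for all $\ell$, so a lower bound on the competitive ratio is also a lower bound on the price.

## 3 Algorithms *RentOrOpen* and *Shadow*

The first algorithm takes a flexible sequence for an uncapacitated instance. Number the customers in the order in which this sequence serves them. Number the facilities that it opens $1,\dots,m$ in order of opening. For a customer $j$, define

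$$D_i(j)=\min_{i'\le i}d(i',j),$$

and for $i\ge2$ put

$$w_{ij}=D_{i-1}(j)-D_i(j)\ge0,\qquad W_i(\ell)=\sum_{j\le\ell}w_{ij}.$$

We regard $w_{ij}$ as a rent that customer $j$ pays if facility $i$ is still closed. The algorithm has a parameter $\theta\in[0,1]$.

**RentOrOpen$(\theta)$:**

1. Open facility 1.
2. For $\ell=1,\dots,n$:
   - Open every closed facility $i$ with $W_i(\ell)\ge\theta f_i$.
   - Assign customer $\ell$ to a nearest open facility.

The second algorithm handles capacities. Replace facility $i$ by $\min\{u_i,|R|\}$ *slots* at its location, so that assignments become matchings between customers and slots. For an edge set $M$, let $d(M)$ be its total length.

The input is an arbitrary $\ell$-solution $(F_\ell,M_\ell)$ for each $\ell$, with open set $F_\ell$, matching $M_\ell$ and cost $B_\ell$. These *reference solutions* need not be nested. Let $(F_0,M_0)$ be the empty solution, with $B_0=0$. Let $b$ be the smallest positive $B_\ell$, or $b=1$ if there is none. For parameters $r>1$ and $\xi\in[0,1)$, put

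$$\tau_0=0,\qquad \tau_k=b\,r^{k-1+\xi}\quad(k\ge1),\qquad \ell_k=\max\{\ell:B_\ell\le\tau_k\}.$$

Besides the actual assignment, the algorithm keeps a *shadow matching* $N$ on the same customers and slots. All reassignments take place in the shadow.

**Shadow$(r,\xi)$:**

1. Set $N:=\emptyset$.
2. For $k=0,1,2,\dots$ until $|N|=n$, run the following *phase $k$* if $\ell_k>|N|$:
   - Open the facilities of $F_{\ell_k}$.
   - Choose $\ell_k-|N|$ components of $N\triangle M_{\ell_k}$ that are $N$-augmenting paths.
   - For each chosen path $P$, assign the customer at one end directly to the slot at the other end, and set $N:=N\triangle P$.

Given their input, both algorithms run in polynomial time. Their real parameters can be discretized at an arbitrarily small loss in the guarantees.

## 4 Analysis

We begin with the uncapacitated case.

**Theorem 4.1.** *For a flexible sequence with costs $B_\ell$ on an uncapacitated instance, RentOrOpen$(1)$ satisfies $c_\ell\le2B_\ell$ for all $\ell$. If $\theta$ has density $e^\theta/(e-1)$ on $[0,1]$, then $\mathbb E[c_\ell]\le\frac e{e-1}B_\ell$ for all $\ell$.*

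The following lemma lets us treat the facilities separately.

**Lemma 4.2.** *For every set $X\subseteq\{1,\dots,m\}$ containing $1$ and every customer $j$,*
$$\min_{i\in X}d(i,j)\le D_m(j)+\sum_{i\notin X}w_{ij}.$$

*Proof.* Let $a$ be the largest index in $X\setminus\{1\}$ with $w_{aj}>0$, or $a=1$ if there is none. Then
$$d(a,j)=D_a(j)=D_m(j)+\sum_{i>a}w_{ij}.$$
Every nonzero term of the sum has $i\notin X$. $\square$

*Proof of Theorem 4.1.* Fix $\ell$ and put $Z=f_1+\sum_{j\le\ell}D_m(j)$. The $\ell$-th flexible solution opens a set $\{1,\dots,a\}$ with $a\ge1$. Therefore

$$B_\ell\ \ge\ Z+\sum_{2\le i\le a}f_i+\sum_{i>a}W_i(\ell)\ \ge\ Z+\sum_{i\ge2}\min\{f_i,W_i(\ell)\}.\tag{1}$$

Charge to each facility $i\ge2$ its opening cost, if it is open at stage $\ell$, and the rents $w_{ij}$ of the customers $j\le\ell$ served while it was closed. By Lemma 4.2, $c_\ell$ is at most $Z$ plus the sum of the charges.

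The charge of $i$ is $W_i(\ell)$ if $W_i(\ell)<\theta f_i$, and at most $(1+\theta)f_i$ otherwise. For $\theta=1$ it is thus at most $2\min\{f_i,W_i(\ell)\}$.

Now let $\theta$ be random. If $f_i=0$, the charge is zero. Otherwise put $y=\min\{1,W_i(\ell)/f_i\}$. The expected charge is at most

$$\frac{f_i}{e-1}\left(\int_0^y(1+\theta)e^\theta\,d\theta+y\int_y^1e^\theta\,d\theta\right)=\frac e{e-1}\,f_i\,y .$$

Comparison with (1) proves both claims. $\square$

We now turn to capacities.

**Theorem 4.3.** *For arbitrary capacities and arbitrary reference solutions, Shadow produces a rigid sequence with the following properties.*

1. *If $r=1+\sqrt2$, then $c_\ell\le(3+2\sqrt2)B_\ell$ for all $\ell$.*
2. *If $r=\gamma$ and $\xi$ is uniform in $[0,1)$, then $\mathbb E[c_\ell]\le\gamma B_\ell$ for all $\ell$.*

*If the reference solutions form a flexible sequence, its customer order can be kept.*

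We first check that the algorithm is well defined.

**Lemma 4.4.** *Every phase can be carried out, and $N$ always covers exactly the served customers and the occupied slots. If the reference customer sets are nested, the customers served after phase $k$ are exactly those of $M_{\ell_k}$.*

*Proof.* We use induction on the phases. The components of $N\triangle M_{\ell_k}$ are alternating paths and cycles. Only the $N$-augmenting paths have more edges in $M_{\ell_k}$ than in $N$, and each has exactly one more. So there are at least $\ell_k-|N|$ of them.

Each such path joins an unserved customer to a free slot. That slot is covered by $M_{\ell_k}$, so its facility is open. The paths are vertex-disjoint, and augmenting along one adds exactly its two ends to the vertices covered by $N$. This proves the first statement.

The customer at the end of a chosen path is covered by $M_{\ell_k}$. In the nested case, so are all customers served earlier. After the phase, the $\ell_k$ served customers are therefore those of $M_{\ell_k}$. $\square$

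The next lemma shows that each reference solution is paid for at most twice, however many phases follow it.

**Lemma 4.5.** *The cost after phase $K$ is at most $\tau_K+2\sum_{k<K}\tau_k\le\frac{r+1}{r-1}\,\tau_K$.*

*Proof.* Let $S$ be the total length of the actual assignment, and put $\Phi=S+d(N)$. Consider a path $P$ of phase $k$, and write $M=M_{\ell_k}$. By the triangle inequality, $S$ grows by at most $d(P\cap M)+d(P\cap N)$. At the same time, $d(N)$ changes by $d(P\cap M)-d(P\cap N)$. So $\Phi$ grows by at most $2d(P\cap M)$.

The paths of a phase are disjoint. Hence, at the start of phase $K$,
$$\Phi\le2\sum_{k<K}d(M_{\ell_k}).$$
The paths of phase $K$ have total length at most $d(N)+d(M_{\ell_K})$, where $N$ is the shadow at the start of that phase. After the phase, therefore,
$$S\le d(M_{\ell_K})+2\sum_{k<K}d(M_{\ell_k}).$$
Add the opening costs of $F_{\ell_0},\dots,F_{\ell_K}$ and use $B_{\ell_k}\le\tau_k$ to get the first bound. The second follows from $\sum_{k<K}\tau_k\le\tau_K/(r-1)$. $\square$

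*Proof of Theorem 4.3.* Lemma 4.4 shows that the output is a rigid sequence. It also gives the statement on the order, because the paths of a phase can be processed in any order.

Fix $\ell$ and let $K$ be least with $\tau_K\ge B_\ell$. Then $\ell\le\ell_K$. If $B_\ell=0$, then $K=0$ and $c_\ell=0$. Otherwise $\tau_K=r^\eta B_\ell$, where $\eta\in[0,1)$ is the fractional part of $\xi-\log_r(B_\ell/b)$. Lemma 4.5 gives

$$c_\ell\le\frac{r+1}{r-1}\,r^\eta B_\ell.\tag{2}$$

For $r=1+\sqrt2$ we have $r(r+1)/(r-1)=3+2\sqrt2$. If $\xi$ is uniform, so is $\eta$, and $\mathbb E[r^\eta]=(r-1)/\ln r$. The expected factor in (2) is then $(r+1)/\ln r$, which equals $\gamma$ for $r=\gamma$. $\square$

The triangle inequality cannot be dropped here. Take two customers and two free facilities of capacity one, with cost matrix $\begin{pmatrix}0&1\\1&H\end{pmatrix}$ for large $H$. A finite ratio forces the first assignment to cost 0. The second then costs $H$, although $OPT_2=2$.

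**Corollary 4.6.** *Every metric instance with hard capacities and unit demands has a $(3+2\sqrt2)$-competitive rigid sequence and a $\gamma$-competitive randomized one. The ratios $31.8$ and $19.6$, respectively, can be achieved in polynomial time.*

*Proof.* For the first claim, use optimal reference solutions. For the second, use the polynomial-time algorithm of [5], which serves at least $\ell$ customers within the capacities at cost at most $(60/11+\varepsilon)OPT_\ell$. Discard any surplus customers. $\square$

Without opening costs, optimal reference solutions can be computed in polynomial time. The final matching is then good for all concave costs at once.

**Corollary 4.7.** *For two sets of $n$ points in a metric space, one can compute in polynomial time a perfect matching $M$ between them such that*
$$\sum_{e\in M}\varphi(d(e))\le(3+2\sqrt2)\sum_{e\in M'}\varphi(d(e))$$
*for every perfect matching $M'$ and every continuous, concave, nondecreasing $\varphi:[0,\infty)\to[0,\infty)$.*

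*Proof.* Let $\beta=3+2\sqrt2$, and let $M$ be the final assignment of a $\beta$-competitive sequence. The $\ell$ smallest of the numbers $d(e)/\beta$, $e\in M$, sum to at most $OPT_\ell$. This is at most the sum of the $\ell$ smallest lengths in $M'$. These inequalities for all $\ell$ imply $\sum_M\varphi(d(e)/\beta)\le\sum_{M'}\varphi(d(e))$, by the weak majorization theorem of Tomić and Weyl [15]. Finally, $\varphi(x)\le\beta\varphi(x/\beta)$ by concavity. $\square$

## 5 Lower bounds

We show that $\gamma$ cannot be improved, even if the planner chooses the order and may lag behind. A *multiple* of an instance replaces every customer and every facility by the same number of copies.

**Theorem 5.1.** *For every $\alpha<\gamma$ there are $\delta>0$ and an instance with unit capacities, no opening costs and an $\ell_1$ metric, such that the following holds for the instance and all its multiples. For every integer $h$ with $0\le h\le\delta n$, no randomized rigid sequence satisfies*
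$$\mathbb E[c_{\ell-h}]\le\alpha\,OPT_\ell\qquad\text{for all }\ell\text{ with }h<\ell\le n.\tag{3}$$
*In particular, no randomized rigid sequence is $\alpha$-competitive.*

For a rational $\sigma>1$ and an integer $T\ge2$, equip $\mathbb R^T$ with the norm $\|v\|=\sum_{s=1}^T\sigma^s|v_s|$. Up to scaling of the coordinates, this is the $\ell_1$ norm. Let $e_1,\dots,e_T$ be the standard basis. We first bound the length of a path that must vacate the coordinates one after another.

**Lemma 5.2.** *Let $v^0=0$, and suppose that $v^1,\dots,v^T\in\mathbb R^T$ satisfy, for $t=1,\dots,T$,*
$$\sum_s v^t_s=1,\qquad v^t_s=0\ \text{ for } s<t,\qquad \sum_{k=1}^t\|v^k-v^{k-1}\|\le\alpha\sigma^t .$$
*Then*
$$\alpha\ge\frac{T\gamma\ln\sigma-1}{T(\sigma-1)+1}.$$

*Proof.* We estimate $\Lambda=\sum_{t=1}^T\sigma^{1-t}\|v^t-v^{t-1}\|$ in two ways. With $C_t=\sum_{k\le t}\|v^k-v^{k-1}\|$, summation by parts gives

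$$\Lambda=\sum_{t<T}(\sigma^{1-t}-\sigma^{-t})C_t+\sigma^{1-T}C_T\le\alpha\bigl(T(\sigma-1)+1\bigr).$$

For the other estimate, define $p^1,\dots,p^{T+1}\in\mathbb R^T$ by

$$p^t_s=\begin{cases}\gamma(s-t+1)\ln\sigma-1&\text{if } s\ge t-1,\\ 0&\text{otherwise.}\end{cases}$$

The tangent to $\gamma\ln y$ at $y=\gamma$ is $y+1$. Hence $-y\le\gamma\ln y-1\le y$ for all $y\ge1$. Taking $y=\sigma^{s-t+1}$ shows that $|p^t_s|\le\sigma^{1-t}\sigma^s$. Therefore

$$\Lambda\ge\sum_{t=1}^T\langle p^t,v^t-v^{t-1}\rangle=\sum_{t=1}^T\langle p^t-p^{t+1},v^t\rangle+\langle p^{T+1},v^T\rangle .$$

For $s\ge t$ we have $p^t_s-p^{t+1}_s=\gamma\ln\sigma$. The vector $v^t$ is supported on these coordinates and has sum 1, so each term of the last sum equals $\gamma\ln\sigma$. Finally, $v^T=e_T$ and $p^{T+1}_T=-1$. Thus $\Lambda\ge T\gamma\ln\sigma-1$. $\square$

We now build instances in which the average assignment vector has to follow such a path.

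*Proof of Theorem 5.1.* The bound of Lemma 5.2 tends to $\gamma\ln\sigma/(\sigma-1)$ as $T\to\infty$, and this tends to $\gamma$ as $\sigma\to1$. Fix $\sigma$ and $T$ for which the bound exceeds $\alpha$.

For an integer $K\ge3$, consider the box
$$Q=\prod_{s=1}^{T-1}\{1,\dots,K^s\}.$$
For each $q\in Q$, the instance $I_K$ has

- a customer at $\bigl(q,\,-\sum_s q_s\bigr)\in\mathbb R^T$, and
- a facility with capacity 1 and opening cost 0 at $\bigl(q,\,1-\sum_s q_s\bigr)\in\mathbb R^T$.

We claim that $I_K$ and $\delta=K^{-T}$ have the required property for some $K$. Suppose not. Then for every $K$ there are a multiple of $I_K$ with $n$ customers, an integer $0\le h\le nK^{-T}$, and a randomized rigid sequence satisfying (3).

*The optima.* Put $n_t=n(1-K^{-t})$ for $t<T$, and $n_T=n$. For $t<T$, translation by $e_t$ matches all customers with $q_t<K^t$ to distinct facilities. Translation by $e_T$ matches all customers. Hence

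$$OPT_{n_t}\le n\sigma^t\qquad(t=1,\dots,T).\tag{4}$$

*The path.* The *displacement* of an assignment is the position of the facility minus the position of the customer. Let $v^t$ be $1/n$ times the expected sum of the displacements of the first $n_t-h$ assignments, and let $v^0=0$.

Since the sequence is rigid, the vectors $n(v^k-v^{k-1})$ are expected displacement sums of disjoint groups of assignments. Convexity of the norm, together with (3) and (4), gives

$$\sum_{k=1}^t\|v^k-v^{k-1}\|\le\frac1n\,\mathbb E[c_{n_t-h}]\le\alpha\sigma^t.\tag{5}$$

*The constraints.* After $n_t-h$ assignments, at most $2nK^{-t}$ customers are unserved, and equally many facilities are unused. Every displacement has coordinate sum 1, so

$$1-\frac2K\le\sum_s v^t_s\le1.\tag{6}$$

Now let $s<t$. The $s$-th coordinate has the same sum over all customers as over all facilities. So $nv^t_s$ is the expected difference between its sum over the unserved customers and its sum over the unused facilities. Both sums lie in $[0,\,2nK^{s-t}]$. Thus

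$$|v^t_s|\le\frac2K\qquad(s<t).\tag{7}$$

By (5), the vectors $v^t$ are bounded independently of $K$. Along a subsequence $K\to\infty$ they converge. By (5)–(7), the limits satisfy the hypotheses of Lemma 5.2. This contradicts the choice of $\sigma$ and $T$. $\square$

By the last remark of Section 2, the price with capacities is at least $\gamma$ for free order, and hence for preset order. The remaining lower bounds come from simpler instances.

**Theorem 5.3.** *With capacities and preset order, the deterministic price is at least $3+2\sqrt2$, even without opening costs.*

*Proof.* Let $1\le\alpha<3+2\sqrt2$, and choose a rational $\sigma>1$ with $\beta=\alpha\sigma<3+2\sqrt2$. Take a star with leaves $1,\dots,T$, where leaf $t$ is at distance $\sigma^t$ from the center. Each leaf carries a free facility of capacity 1. Customer 1 is at the center, and customer $t+1$ is at leaf $t$ for $t<T$. At stage $\ell$, a flexible sequence sends customer 1 to leaf $\ell$ and serves the others at their own leaves. So $B_\ell=\sigma^\ell$.

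Suppose a rigid sequence with this order has $c_\ell\le\alpha\sigma^\ell$ for all $\ell$. Start at the center, and repeatedly walk to the leaf assigned to the customer at the current location. The assignment is injective, so the walk repeats no leaf and ends at leaf $T$. Let $a_1<\dots<a_g=T$ be the successive record values among the visited leaves. Put $a_0=0$, $y_k=\sigma^{a_k}$, and $S_k=y_1+\dots+y_k$, with $S_0=0$.

Every step of the walk up to leaf $a_{k+1}$ is the assignment of one of the first $a_k+1$ customers. Therefore

$$2S_k+y_{k+1}\le\beta y_k\qquad(0\le k<g).\tag{8}$$

Put $\rho_k=S_{k+1}/S_k>1$ for $1\le k<g$. Then (8) gives $\rho_1\le\beta-1$ and, for $k\ge2$,

$$\rho_k\le\beta-1-\frac\beta{\rho_{k-1}}\le\rho_{k-1}-\bigl(1+2\sqrt\beta-\beta\bigr).$$

The bracket is positive because $\sqrt\beta<1+\sqrt2$. So $g$ is bounded in terms of $\beta$ alone. But (8) also gives $\sigma^T=y_g\le\beta^g$, which fails for large $T$. $\square$

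**Theorem 5.4.** *Without capacities, the deterministic price is at least $2$ and the randomized price is at least $e/(e-1)$, even for free order.*

*Proof.* We embed the ski rental problem [11]. Take two facilities at distance 1, with opening costs $0$ and an integer $f\ge2$. Place $2f$ customers at the second facility. A flexible sequence achieves $B_\ell=\min\{\ell,f\}$.

Suppose a rigid sequence serves $k$ customers before it opens the second facility. Then $c_\ell\ge\ell$ for $\ell\le k$, and $c_\ell\ge k+f$ for $\ell>k$. If $k<f$, stage $k+1$ has ratio at least $2-1/f$. Otherwise stage $2f$ has ratio at least 2.

For the randomized bound, put $x=1-1/f$. Let $L\in\{1,\dots,f-1,2f\}$ be random, with $\Pr[L>j]=x^j$ for $0\le j<f$. Then $\mathbb E[B_L]=f(1-x^f)$. For $k<f$,
$$\mathbb E[c_L]\ge\sum_{j=0}^{k-1}x^j+fx^k=f.$$
For $k\ge f$, the lower bounds on $c_\ell$ at the possible values of $L$ are at least those for $k=f-1$. So the price is at least $1/(1-x^f)$. Now let $f\to\infty$. $\square$

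## 6 Derandomization

Without opening costs, different random choices can be used in different parts of one matching.

**Theorem 6.1.** *Consider an instance without opening costs and with $OPT_n>0$. Let $b$ be the smallest positive $OPT_\ell$, and let $\Delta=OPT_n/b$. For every $\varepsilon\in(0,\frac12]$ there are an integer $h=O(\varepsilon^{-1}\log(1/\varepsilon)\log(2\Delta))$ and a deterministic rigid sequence with*
$$c_{\ell-h}\le(\gamma+\varepsilon)\,OPT_\ell\qquad\text{for all }\ell\text{ with }h<\ell\le n.$$

For fixed $\varepsilon$ and polynomially bounded integer distances, the lag is $O(\log n)$. The multiples of an instance from Theorem 5.1 have $\Delta=O(n)$, so the constant $\gamma$ is optimal here as well.

We use the Hobby–Rice theorem [9]: for any $J$ integrable functions on an interval, some piecewise constant function $\chi$ with values $\pm1$ and at most $J$ sign changes is orthogonal to all of them. We therefore claim existence only, not an efficient construction.

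**Lemma 6.2.** *Let $M^+$ and $M^-$ be matchings whose edges carry labels from $\{0,\dots,L\}$. Their union contains a matching $M$ such that, for every $t$:*

1. *the total length of the edges of $M$ with label $t$ is at most the average of this quantity over $M^+$ and $M^-$;*
2. *the number of edges of $M$ with label at most $t$ is at least the corresponding average minus $4(L+1)$.*

*Proof.* Treat a common edge as two parallel edges. The union then consists of alternating paths and even cycles. List the edges component by component, in their order along each component, and represent them by consecutive unit intervals $J_e$. Put $s_e=1$ for $e\in M^+$ and $s_e=-1$ for $e\in M^-$.

For each label, define two functions. They equal $s_e$ and $s_e\,d(e)$, respectively, on the intervals $J_e$ with that label, and vanish elsewhere. Let $\chi$ be orthogonal to these $2(L+1)$ functions, with at most $2(L+1)$ sign changes. Put
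$$z_e=\frac12\Bigl(1+s_e\int_{J_e}\chi\Bigr)\in[0,1].$$
For each label, the $z$-weighted number and length of the edges equal their averages over $M^+$ and $M^-$.

If $0<z_e<1$, then $\chi$ changes sign inside $J_e$. If two adjacent edges both have weight 1, then $\chi$ takes opposite values on their intervals. In that case, either they are consecutive in the list and $\chi$ changes sign between them, or they are the first and last edges of a cycle within which $\chi$ changes sign.

Delete all edges of weight less than 1, and one edge from each adjacent pair of edges of weight 1. Each sign change accounts for at most two deleted edges of positive weight. The remaining edges form a matching, and the deleted weight is at most $4(L+1)$. Both claims follow. $\square$

*Proof of Theorem 6.1.* Choose a power of two $p=\Theta(1/\varepsilon)$ with $\gamma^{1+2/p}\le\gamma+\varepsilon$. Run Shadow$(\gamma,\xi)$ on optimal reference solutions for $\xi=0,\frac1p,\dots,\frac{p-1}p$.

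For each $\ell$ with $OPT_\ell>0$, the exponent $\eta$ in (2) takes one value in each interval $[\frac{i-1}p,\frac ip)$. Thus the average of $\gamma^\eta$ is at most $\gamma^{1/p}\int_0^1\gamma^x\,dx$. So, for every $\ell$, the average of $c_\ell$ over the $p$ runs is at most $\gamma^{1+1/p}OPT_\ell$.

Put $L=1+\lfloor p\log_\gamma\Delta\rfloor$. Let $g_0$ be the largest $\ell\ge0$ with $OPT_\ell=0$. For $t=1,\dots,L$, let $g_t$ be the largest $\ell$ with $OPT_\ell\le b\gamma^{t/p}$. Then $g_L=n$. In each run, label the $\ell$-th assignment with the least $t$ such that $\ell\le g_t$.

Merge the $p$ final matchings pairwise by Lemma 6.2, along a complete binary tree, and put $h=4(L+1)\log_2p$. For each $t$, the resulting matching has at least $g_t-h$ edges with label at most $t$. Their total length is at most $\gamma^{1+1/p}OPT_{g_t}$. Make these assignments in order of their labels, and complete the sequence arbitrarily.

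Given $\ell>h$, let $t$ be least with $\ell\le g_t$. Then $OPT_{g_t}\le\gamma^{1/p}OPT_\ell$, and the first $\ell-h$ assignments all have label at most $t$. Hence $c_{\ell-h}\le\gamma^{1+2/p}OPT_\ell$. $\square$

## 7 Conclusions

Without capacities, forbidding reassignment amounts to one ski rental problem per facility. With hard capacities, the randomized price rises from $e/(e-1)$ to $\gamma$. The latter value is already forced by metric matching, and neither opening costs nor a preset order increases it.

The main remaining question is the deterministic price with capacities, free order and no lag, which lies between $\gamma$ and $3+2\sqrt2$. Our instances for $\gamma$ need unbounded dimension, so better constants may hold on the line or in the plane. It would also be useful to know how quickly the price falls if each customer may be moved a fixed number of times.
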